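# Fixed-$k$ Nearest Neighbour Estimation of Inverse-Density-Weighted Expectations with Chaotic and Singularly Dependent Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how serial dependence in a scalar regressor affects the $k$-Nearest Neighbour and ordered data estimators of the integral of a regression function when $k$ is held fixed. The regressor has a locally Lipschitz positive density, is geometrically near-epoch dependent, and satisfies two small-set bounds. It need not be strongly mixing or have joint densities. The errors form a linear process independent of the regressor, and the regression and scale functions have bounded variation and compact support. If the law of each pair $(X_0,X_h)$ is absolutely continuous off countably many $C^1$ curves, both estimators are $\sqrt T$-asymptotically normal. Their variances are explicit series in the probabilities that a path through one observed value also passes through another. For orbits of smooth full-branch expanding maps, these series involve the derivatives of all iterates. The condition on curves cannot simply be dropped: there is a one-dependent regressor with uniform marginals for which the $k$-Nearest Neighbour estimator has no limit law.

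*JEL codes:* C14, C22

*Keywords:* Semiparametric estimation, nearest neighbours, expanding maps, Poisson approximation.

## 1 Introduction

This paper is concerned with estimating

$$\theta_0=\int g(x)\,dx=E\left[\frac{Y}{f(X)}\right],\qquad g(x)=E[Y|X=x],\tag{1.1}$$

from a stationary series $\{Y_t,X_t\}_{t=1}^T$, where $f$ is the unknown density of the scalar regressor $X$. Two estimators replace $1/f$ by a distance between observations:

$$\hat\theta=\frac2k\sum_{t=1}^TY_tR_T(X_t,k),\qquad \tilde\theta=\frac1k\sum_{t=1}^{T-k}Y_{[t]}\big(X_{(t+k)}-X_{(t)}\big).\tag{1.2}$$

Here $R_T(X_t,k)$ is the distance from $X_t$ to its $k$-th nearest neighbour, and $Y_{[t]}$ is the concomitant of the order statistic $X_{(t)}$. The first is the $k$-Nearest Neighbour ($k$-NN) estimator of Jacho-Chávez (2008) and Chu and Jacho-Chávez (2012). The second is the ordered data estimator of Lewbel and Schennach (2007).

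Chu and Jacho-Chávez (2012) treat strongly mixing data with $k\to\infty$. With uniform weights, their asymptotic variance is

$$\Sigma_\infty=\sum_{h\in\mathbb Z}E[W_0W_h],\qquad W_t=\frac{Y_t-g(X_t)}{f(X_t)}.$$

Their simulations, however, use $k$ between 1 and 30, and one of their six designs takes the regressor to be an orbit of a tent map. Such a regressor is not strongly mixing, and $(X_0,X_h)$ lies on a curve. This suggests a question: *at fixed $k$, do the estimators notice that the regressor is deterministic, and which feature of the dependence do they notice?*

One might expect them to notice nothing. For almost every $x$, the spacings of $2^tx \bmod 1$ have the same limiting distribution as those of an i.i.d. sample (Rudnick and Zaharescu, 2002). Baker and Todd (2026) prove the corresponding statement for the pair correlations of Gibbs–Markov maps. But if $X_s$ and $X_t$ are neighbours, then $X_{s+1}$ and $X_{t+1}$ are still close. The weights in (1.2) are therefore serially correlated, although their histogram gives no sign of it.

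We determine this effect for regressors satisfying the weak dependence and small-set conditions of Assumption A, with errors independent of the regressors. Theorem 1 is a central limit theorem, valid whenever the laws of the pairs $(X_0,X_h)$ have limits under magnification by $T$. Theorem 2 evaluates the variance in closed form when the singular parts of those laws lie on $C^1$ curves. The relevant feature is the probability that a path through $x$ also passes through $y$. Corollary 1 applies this to expanding maps. For example, the total nearest neighbour distance along an orbit of the symmetric tent map has exactly twice the asymptotic variance that it has in an i.i.d. uniform sample. Theorem 3 shows that no mixing condition, however strong, guarantees a limit law at fixed $k$.

For i.i.d. data, central limit theorems for fixed-$k$ statistics are due to Bickel and Breiman (1983), Chatterjee (2008), and Baryshnikov, Penrose, and Yukich (2009). Holzmann and Meister (2024) give root-$T$ consistent multivariate estimators of (1.1). For dependent data, Chu, Huynh, and Jacho-Chávez (2013) extend the $k$-NN estimator to vector regressors, and Young and Dunson (2019) bound the bias of a nearest neighbour entropy estimator. The two dynamical papers cited above prove laws of large numbers. A symbolic relative of our problem is the variance of the suffix tree profile, studied by Gaither and Ward (2016). We have not found in this literature a fixed-$k$ limit law for (1.2) under singular dependence, or the variance formula below.

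Our proof combines the add-one cost approach of Kesten and Lee (1996) with Chatterjee's (2008) normal approximation and the Fock space identity of Last and Penrose (2011). The use of widely separated scales in Theorem 3 is in the spirit of Arlotto and Steele (2016).

Section 2 states the results. Section 3 evaluates the variances for several data generating processes, and Section 4 concludes. The proofs are in the appendices.

## 2 Main Results

### 2.1 Basic Notation

Throughout, $k\ge1$ is fixed and $\{X_t\}_{t\in\mathbb Z}$ is strictly stationary with distribution function $F$. We write

$$U_t=F(X_t),\qquad Z_h=(U_0,U_h),\qquad A_t=g(X_t)/f(X_t).$$

The law of $Z_h$ is $\mu_h$, and $\mu=\sum_h2^{-|h|}\mu_h$. Sums over lags run over $\mathbb Z$ unless stated otherwise. Weak convergence is denoted by $\Rightarrow$, and $C,c$ are generic positive constants. For a function $\mathcal F$ of a point configuration $\Pi$, put $D_u\mathcal F(\Pi)=\mathcal F(\Pi+\delta_u)-\mathcal F(\Pi)$.

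### 2.2 Asymptotic Normality in Terms of Magnified Joint Laws

**Assumption A:** For some $\rho\in(0,1)$ and $\eta\in(0,1/2]$, the following hold.

**(A1) Data Generating Process:** The density $f$ is positive and locally Lipschitz on an interval $\mathcal J$, and zero elsewhere. The response is $Y_t=g(X_t)+\sigma(X_t)e_t$, where $g$ and $\sigma$ have bounded variation and vanish outside a compact subinterval of $\mathcal J$. The errors are $e_t=\sum_ja_j\varepsilon_{t-j}$ with $\sum_j|a_j|<\infty$, where the $\varepsilon_t$ are i.i.d. with mean zero and variance one, and are independent of $\{X_t\}$. We write $\gamma_h=E[e_0e_h]$.

**(A2) Near-Epoch Dependence:** There are an i.i.d. sequence $\{\xi_t\}$, jointly stationary with $\{X_t\}$, and measurable functions $\chi_m$ such that $E|U_0-\chi_m(\xi_{-m},\dots,\xi_m)|\le C\rho^m$ for all $m$.

**(A3) Small Sets:** For all $h\ne0$, all $\delta\in(0,1]$, and all intervals $I,J$ of length $\delta$,

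$$\mu_h(I\times J)\le C(\rho^{|h|}\delta+\delta^{1+\eta}),\qquad P(|U_h-U_0|\le\delta)\le C\delta^{1/2+\eta}.$$

The first bound in (A3) says that close pairs of observations eventually separate. The second excludes ties and frequent near ties. By Hölder's inequality, both hold if the $\mu_h$, $h\neq0$, have densities bounded in $L^s$ for some $s>2$. They also hold for the deterministic regressors of Corollary 1. Assumption A neither implies nor is implied by the conditions of Chu and Jacho-Chávez (2012). It asks more of the errors and of $g$, but it does not require strong mixing.

Let $\mathcal N$ be the set of measures on $\mathbb R^2$ whose two marginals are at most Lebesgue measure. Given $\nu\in\mathcal N$, take a Poisson process with intensity $\nu$ and project it on the two axes. Complete the projections, by independent Poisson processes, to unit-rate Poisson processes $\Pi$ and $\Pi'$. Define

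$$\Lambda_{\mathcal F}(\nu)=\operatorname{cov}\big(\mathcal F(\Pi),\mathcal F(\Pi')\big).$$

We use three functionals. If $R(u,\Pi)$ is the distance from $u$ to the $k$-th nearest point of $\Pi$ other than $u$, they are

$$\mathcal V=\frac2kR(0,\Pi),\qquad \mathcal V^+=\frac1k\,(k\text{-th positive point of }\Pi),$$

$$\mathcal D=\mathcal V+\frac2k\sum_{u\in\Pi}\big\{R(u,\Pi+\delta_0)-R(u,\Pi)\big\}.$$

Thus $\mathcal V$ and $\mathcal V^+$ are the limiting weights of the two estimators, and $\mathcal D$ is the change in total $k$-NN weight when a point is inserted. Finally, the magnification of $\mu_j$ at $z$ is the measure $\nu^j_{z,T}(B)=T\mu_j(z+B/T)$.

**Theorem 1** *Let Assumption A hold. Suppose that, along a sequence of sample sizes and for every $j$, the measures $\nu^j_{z,T}$ converge vaguely to some $\nu_z^j$, in $\mu$-measure as functions of $z$. Then $\nu_z=\sum_j\nu^j_z$ belongs to $\mathcal N$ for $\mu$-almost every $z$. Along that sequence,*

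$$\sqrt T(\hat\theta-\theta_0)\Rightarrow N(0,\hat\Sigma),\qquad \sqrt T(\tilde\theta-\theta_0)\Rightarrow N(0,\tilde\Sigma),$$

*where*

$$\hat\Sigma=\Sigma_\infty+\sum_hE\big[W_0W_h\Lambda_{\mathcal V}(\nu_{Z_h})\big]+\sum_hE\Big[A_0A_h\int_0^1\Lambda_{\mathcal D}(s\nu_{Z_h})\,ds\Big],$$

$$\tilde\Sigma=\Sigma_\infty+\sum_hE\big[W_0W_h\Lambda_{\mathcal V^+}(\nu_{Z_h})\big].$$

*All the series converge absolutely.*

**Remark 1** The last series in $\hat\Sigma$ is present even when there are no errors. It arises because the $k$-NN balls do not cover the line evenly. The spacings in $\tilde\theta$ do, so $\tilde\Sigma$ has no such term.

### 2.3 The Asymptotic Variance in Closed Form

**Assumption A\*:** Each $\mu_h$ is the sum of an absolutely continuous measure and a measure carried by countably many $C^1$ curves.

Using regular conditional distributions, define

$$\pi(x,y)=\sum_jP(X_j=y\,|\,X_0=x),\qquad p_h=\pi(X_0,X_h),\qquad q_h=\pi(X_h,X_0).$$

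Since there are no ties, $\pi(x,y)$ is the probability that a path through $x$ passes through $y$ at some time. In particular $p_0=q_0=1$. When $p_h>0$, the point $Z_h$ almost surely lies on one of the curves, and we let $s_h$ be the sign of the slope there.

For $p,q\in(0,1]$, put

$$M_k(p,q)=pq\sum_{n\ge0}P\{\mathrm{Bin}(n,p)<k\}\,P\{\mathrm{Bin}(n,q)<k\},\tag{2.1}$$

$$Q_k(p,q)=\frac2{k^2}\Big\{M_k(p,q)-M_k\big(\tfrac p2,q\big)-M_k\big(p,\tfrac q2\big)+M_k\big(\tfrac p2,\tfrac q2\big)\Big\}.\tag{2.2}$$

Lemma 2 shows that both are positive. We set both to zero when $pq=0$.

**Theorem 2** *Let Assumptions A and A\* hold. Then the conclusions of Theorem 1 hold as $T\to\infty$, with*

$$\hat\Sigma=\Sigma_\infty+\frac1{k^2}\sum_hE\big[W_0W_hM_k(p_h,q_h)\big]+\sum_hE\big[A_0A_hQ_k(p_h,q_h)\big],\tag{2.3}$$

$$\tilde\Sigma=\Sigma_\infty+\frac1{k^2}\sum_hE\big[W_0W_hM_k(p_h,q_h)\,\mathbb I(s_h=+)\big].\tag{2.4}$$

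**Remark 2** The sum in (2.1) is the expected minimum of two independent waiting times for the $k$-th success. Hence $M_k(1,q)=kq$, and

$$\kappa_k:=Q_k(1,1)=\frac{2M_k(\frac12,\frac12)}{k^2}=\frac1{2k^2}\sum_{n\ge0}P\{\mathrm{Bin}(n,\tfrac12)<k\}^2.$$

For $k=1$,

$$M_1(p,q)=\frac{pq}{p+q-pq},\qquad Q_1(1,q)=\frac{q^2(3+q)}{(1+q)(2+q)}.$$

The first expression is the correlation of the bivariate exponential law of Marshall and Olkin (1967).

**Remark 3** If $(X_0,X_h)$ has a density for every $h\ne0$, only the lag $h=0$ survives:

$$\hat\Sigma=\Sigma_\infty+k^{-1}E[W_0^2]+\kappa_kE[A_0^2],\qquad\tilde\Sigma=\Sigma_\infty+k^{-1}E[W_0^2].\tag{2.5}$$

The price of fixing $k$ is then the same as under random sampling.

The next result covers the opposite extreme.

**Corollary 1** *Let $S:[0,1]\to[0,1]$ have finitely many branches, each extending to a $C^2$ diffeomorphism onto $[0,1]$, and let $\inf|S'|>1$. Let $X_{t+1}=S(X_t)$ be stationary under the invariant density $f$, and let $Y_t$ be as in (A1). Then Assumptions A and A\* hold. For $h\ge1$,*

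$$p_h=1,\qquad q_h=\frac{f(X_0)}{f(X_h)\,|(S^h)'(X_0)|}.$$

*The variances exceed the expressions in (2.5) by, respectively,*

$$\frac2k\sum_{h\ge1}E[W_0W_hq_h]+2\sum_{h\ge1}E[A_0A_hQ_k(1,q_h)]$$

*and*

$$\frac2k\sum_{h\ge1}E\big[W_0W_hq_h\,\mathbb I\{(S^h)'(X_0)>0\}\big].$$

*These amounts need not be positive.*

**Remark 4** By the law of large numbers, $M_k(p,q)/k\to\min(p,q)$ as $k\to\infty$. Therefore $kQ_k(1,q)\to\max(2q-1,0)$. The factor $Q_k(1,q_h)$ is thus of order $1/k$ where $S^h$ expands probability by less than a factor of two, and of smaller order elsewhere. The symmetric tent map lies exactly at this threshold.

Assumption A\* cannot be replaced by any strengthening of the mixing conditions.

**Theorem 3** *There is a stationary one-dependent process $\{X_t\}$, with uniform marginals on $[0,1]$ and satisfying (A2) and (A3), that has the following property. Let $Y_t=1+e_t$, with $e_t$ as in (A1). Then there are two sequences of sample sizes along which Theorem 1 applies. Along the first, the variances are given by (2.5). Along the second, they exceed those values by, respectively,*

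$$\tfrac12\big\{\gamma_1k^{-2}M_k(\tfrac12,\tfrac12)+Q_k(\tfrac12,\tfrac12)\big\}\qquad\text{and}\qquad\tfrac12\gamma_1k^{-2}M_k(\tfrac12,\tfrac12).$$

*In particular, with i.i.d. errors, $\sqrt T(\hat\theta-\theta_0)$ has no limit distribution for any fixed $k$. The same is true of $\sqrt T(\tilde\theta-\theta_0)$ whenever $\gamma_1\ne0$.*

## 3 Examples

We evaluate Theorem 2 for three regressors, each uniform on $[0,1]$. The numbers below come from the formulas and not from simulation.

DGP 1. The $X_t$ are i.i.d.

DGP 2. Symmetric tent map: $X_{t+1}=1-|2X_t-1|$.

DGP 3. The orbit in DGP 2, plus independent i.i.d. noise uniform on $[-\epsilon,\epsilon]$, reduced modulo one, with $\epsilon>0$ fixed.

DGP 3 has uniformly bounded joint densities, so (2.5) applies to DGP 1 and DGP 3. In DGP 2, $q_h=2^{-h}$, and (2.2) makes the series telescope:

$$\sum_{h\ge1}Q_k(1,2^{-h})=\frac2{k^2}\sum_{h\ge1}\Big\{k2^{-h-1}-M_k(\tfrac12,2^{-h})+M_k(\tfrac12,2^{-h-1})\Big\}=\frac1k-\kappa_k.\tag{3.1}$$

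First take $Y_t\equiv1$. Then $\hat\Sigma=\kappa_k$ in DGP 1 and $\hat\Sigma=2/k-\kappa_k$ in DGP 2, so the two variances lie symmetrically about $1/k$. For $k=1$,

$$\sqrt T\Big(\sum_tR_T(X_t,1)-\tfrac12\Big)\Rightarrow N(0,\tfrac16)\ \text{ in DGP 1 and 3},\qquad N(0,\tfrac13)\ \text{ in DGP 2}.$$

The asymptotic variance is thus discontinuous at $\epsilon=0$.

Next take the response used by Chu and Jacho-Chávez (2012), $Y_t=2X_t(1+e_t)$ with i.i.d. standard normal errors. Their tent map peaks at $0.49999$. Corollary 1 covers that map too, but we tabulate the symmetric case. Here $\Sigma_\infty=E[A_0^2]=4/3$. By the symmetry of the map, $E[A_0A_h]=1$ for $h\ne0$. Therefore

$$\hat\Sigma=\frac43\Big(1+\frac1k+\kappa_k\Big)+2\Big(\frac1k-\kappa_k\Big)\quad\text{in DGP 2},$$

and the last term is absent in DGP 1 and 3.

**Table 1: Asymptotic variances for $Y_t=2X_t(1+e_t)$**

| $k$ | $\kappa_k$ | $\Sigma_\infty$ | $\tilde\Sigma$, DGP 1–3 | $\hat\Sigma$, DGP 1 and 3 | $\hat\Sigma$, DGP 2 |
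|---|---|---|---|---|---|
| 1 | 2/3 | 1.333 | 2.667 | 3.556 | 4.222 |
| 2 | 10/27 | 1.333 | 2.000 | 2.494 | 2.753 |
| 3 | 190/729 | 1.333 | 1.778 | 2.125 | 2.271 |

With serially correlated errors, the ordered data estimator is affected as well. Take $g=0$, $\sigma=1$ and $\gamma_h=\varphi^{|h|}$ with $|\varphi|<1$. In DGP 1 and 3, both variances equal $\Sigma_\infty+1/k$. In DGP 2,

$$\hat\Sigma=\Sigma_\infty+\frac1k\cdot\frac{2+\varphi}{2-\varphi},\qquad\tilde\Sigma=\Sigma_\infty+\frac1k\cdot\frac2{2-\varphi}.$$

The two differ because half of the branches of each iterate reverse orientation. For $\varphi<0$, determinism lowers both variances.

## 4 Summary and Extensions

Under Assumptions A and A\*, serial dependence changes the price of fixing $k$ only through the parts of the laws of $(X_0,X_h)$ that lie on curves, and (2.3)–(2.4) give the amount. Without Assumption A\*, a limit law need not exist, even for one-dependent data.

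Several questions remain open. We have not constructed standard errors that adapt to the unknown $p_h$ and $q_h$. Errors that depend on leads or lags of the regressor should produce cross terms between the last two series in (2.3). Noise of size $1/T$ in DGP 3 should interpolate between the last two columns of Table 1. We have also not considered vector regressors.

## References

Arlotto, A., and J. M. Steele (2016): "Beardwood–Halton–Hammersley theorem for stationary ergodic sequences: a counterexample," *Annals of Applied Probability*, 26, 2141–2168.

Arratia, R., L. Goldstein, and L. Gordon (1989): "Two moments suffice for Poisson approximations: the Chen–Stein method," *Annals of Probability*, 17, 9–25.

Baker, S., and M. Todd (2026): "Pair correlation statistics for dynamical systems," arXiv:2606.17880.

Baryshnikov, Yu., M. D. Penrose, and J. E. Yukich (2009): "Gaussian limits for generalized spacings," *Annals of Applied Probability*, 19, 158–185.

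Bickel, P. J., and L. Breiman (1983): "Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test," *Annals of Probability*, 11, 185–214.

Chatterjee, S. (2008): "A new method of normal approximation," *Annals of Probability*, 36, 1584–1610.

Chu, B., K. P. Huynh, and D. T. Jacho-Chávez (2013): "Functionals of order statistics and their multivariate concomitants with application to semiparametric estimation by nearest neighbours," *Sankhyā B*, 75, 238–292.

Chu, B., and D. T. Jacho-Chávez (2012): "$k$-nearest neighbor estimation of inverse-density-weighted expectations with dependent data," *Econometric Theory*, 28, 769–803.

Gaither, J., and M. D. Ward (2016): "Variance of the internal profile in suffix trees," arXiv:1605.03390.

Holzmann, H., and A. Meister (2024): "Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations," arXiv:2407.08494.

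Jacho-Chávez, D. T. (2008): "$k$ nearest-neighbor estimation of inverse density weighted expectations," *Economics Bulletin*, 3(48).

Kesten, H., and S. Lee (1996): "The central limit theorem for weighted minimal spanning trees on random points," *Annals of Applied Probability*, 6, 495–527.

Last, G., and M. D. Penrose (2011): "Poisson process Fock space representation, chaos expansion and covariance inequalities," *Probability Theory and Related Fields*, 150, 663–690.

Lewbel, A., and S. M. Schennach (2007): "A simple ordered data estimator for inverse density weighted expectations," *Journal of Econometrics*, 136, 189–211.

Marshall, A. W., and I. Olkin (1967): "A multivariate exponential distribution," *Journal of the American Statistical Association*, 62, 30–44.

Mattila, P. (1995): *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Rudnick, Z., and A. Zaharescu (2002): "The distribution of spacings between fractional parts of lacunary sequences," *Forum Mathematicum*, 14, 691–712.

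Young, A. L., and D. B. Dunson (2019): "Consistent entropy estimation for stationary time series," arXiv:1904.05850.

## Appendix A: Main Proofs

Put

$$L=\lceil\log T\rceil,\qquad m=L^2,\qquad\ell=L^4,\qquad b=L^{21},\qquad r=\ell/T.$$

We write $\tilde O(x)$ for $O(xL^C)$. We regard $[0,1)$ as a circle with distance $d$, and $B(x,\delta)$ is the closed arc of radius $\delta$ about $x$. By (A3),

$$P\{d(U_0,U_h)\le\delta\}\le C\delta^{1/2+\eta}\qquad(h\ne0).\tag{A-1}$$

The functions $w=(g/f)\circ F^{-1}$ and $\tau=(\sigma/f)\circ F^{-1}$ have bounded variation, and $\int w=\theta_0$. If $\mathrm{osc}_\delta(x)$ is the sum of their oscillations on $B(x,\delta)$, then $\int\mathrm{osc}_\delta\le C\delta$.

For a point $u$ of a finite configuration $\mathcal X$ on the circle, define the truncated weights

$$V(u,\mathcal X)=\frac{2T}k\min\{r,\text{ distance to the $k$-th nearest neighbour}\},$$

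$$V^+(u,\mathcal X)=\frac Tk\min\{r,\text{ distance to the $k$-th successor}\}.$$

Let $\Psi(\mathcal X)=\sum_{u\in\mathcal X}w(u)V(u,\mathcal X)$. Inserting a point changes at most $k$ of the existing weights on each side of it. Hence

$$|D_x\Psi(\mathcal X)|\le C\ell,\quad\text{and }D_x\Psi(\mathcal X)\text{ depends only on }x\text{ and }\mathcal X\cap B(x,2r).\tag{A-2}$$

We write $V_t$ and $V_t^+$ for the weights of $U_t$ in the sample $U=\{U_t\}_{t\le T}$.

**Proof of Theorem 1:** The proof has 7 steps.

**Step 1: Two approximating samples.** Draw $U'_t$ from the conditional law of $U_t$ given $(\xi_{t-m},\dots,\xi_{t+m})$, using an auxiliary i.i.d. sequence $\xi'_t$. Then $U'$ is stationary, $2m$-dependent, and has uniform marginals. By (A2), $E|U'_t-U_t|\le2C\rho^m$.

Split $\{1,\dots,T\}$ into $N=\lfloor T/(b+2m)\rfloor$ blocks of length $b$, each followed by a gap of length $2m$. Let $\mathcal G$ be the set of indices outside the blocks, so that $|\mathcal G|=O(mT/b)$.

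The blocks of $U'$ are i.i.d. For each of them, independently, draw a new block from the conditional law of the $U$-block given the $U'$-block. This gives i.i.d. blocks $\mathbf B_1,\dots,\mathbf B_N$, each distributed exactly as $(U_1,\dots,U_b)$. Call their union $U''$.

By Markov's inequality and (A-1), the following holds with probability $1-O(T^{-3})$. The three samples differ by at most $T^{-10}$ at every common index, and no two of the $U_t$ are within $4T^{-10}$ of each other. On this event, the samples restricted to a common index set have the same cyclic order, and their weights differ by $O(T^{-9})$.

Together with $\int\mathrm{osc}_\delta\le C\delta$, this shows that replacing one sample by another on a common index set changes $\Psi$ by $o(1)$ in $L^2$. The same is true of the sums of products in Step 7. Also, (A-1) holds for $U'$ whenever $\delta\ge1/T$.

**Step 2: Reduction to the circle.** Divide $[0,1]$ into $\lceil8/r\rceil$ equal cells. The variables $U'_{j(2m+1)}$ are i.i.d. uniform, and the expected number of them in each cell is at least $cL^2$. By Chernoff's bound and Step 1, with probability tending to one every subinterval of length $r/2$ contains at least $k+1$ of the $U_t$. We work on this event, where the truncation at $r$ has no effect.

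Suppose that $X_t$ lies in the compact interval of (A1). If $|U_s-U_t|\le r$, then

$$|U_s-U_t|=f(X_t)|X_s-X_t|\{1+O(r)\}.$$

Neighbour distances on the line and on the circle agree unless $U_t$ is within $r$ of $0$ or $1$. The expected number of such $t$ is $2\ell$, and each contributes $O(\ell)|Y_t|$. Therefore

$$T\hat\theta=\Psi(U)+\sum_t\tau(U_t)V_te_t+o_p(\sqrt T),\tag{A-3}$$

$$T\tilde\theta=\sum_tw(U_t)V_t^++\sum_t\tau(U_t)V_t^+e_t+o_p(\sqrt T).$$

The arcs from each $U_t$ to its $k$-th successor cover the circle exactly $k$ times. Hence

$$\Big|\sum_tw(U_t)V_t^+-T\theta_0\Big|\le T\int\mathrm{osc}_r=O(\ell).\tag{A-4}$$

**Step 3: The bias.** Fix $t$, and let $V^*$ be the weight of $U'_t$ computed only from the points $U'_s$ with $|s-t|>2m$. By (A-1), $V^*$ equals the weight of $U'_t$ in $U'$, except with probability $\tilde O(T^{-1/2-\eta})$.

There are $T'=T-O(m)$ such points, and they are jointly independent of $U'_t$. For $v\le r$, let $K(x,v)$ be the number of them in $B(x,v)$. By Lemma 5, $K(x,v)$ is within total variation distance

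$$CTmr^2+T\sum_{0<|h|\le2m}P\{U'_0,U'_h\in B(x,r)\}$$

of the Poisson law with mean $2vT'$. By (A-1), the integral of this bound over $x$ is $\tilde O(T^{-1/2-\eta})$. Now

$$E[V^*|U'_t=x]=\frac{2T}k\int_0^rP\{K(x,v)<k\}\,dv,$$

and with Poisson probabilities the right-hand side equals $1+O(m/T)$. Multiplying by $w(x)$, integrating, and summing over $t$ gives

$$E\Psi(U')=T\theta_0+\tilde O(T^{1/2-\eta}).$$

**Step 4: Removing the gaps.** Let $\Delta$ be $\Psi(U')$ minus the value of $\Psi$ on $\{U'_t:t\notin\mathcal G\}$. Resampling $(\xi_i,\xi'_i)$ moves at most $2m+1$ points. By (A-2), this changes $\Delta$ by at most $Cm\ell$.

There are $O(mT/b)$ indices $i$ within $3m$ of $\mathcal G$. For any other $i$, (A-2) shows that $\Delta$ is unchanged unless an old or new position of a moved point is within $2r$ of some $U'_s$ with $s\in\mathcal G$. Each such $U'_s$ is uniform and independent of these positions. The probability of a change is therefore at most $Cm|\mathcal G|r\le Cm^2\ell/b$. The Efron–Stein inequality yields

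$$\operatorname{var}\Delta\le CTm^4\ell^3/b=CT/L.$$

With Steps 1 and 3, this gives

$$\Psi(U)-T\theta_0=\Psi(U'')-E\Psi(U'')+o_p(\sqrt T).\tag{A-5}$$

**Step 5: Poisson approximation in two windows.** Put $n=(N-1)b$, so that $n/T\to1$. For $1\le i\le N$, let $\mathcal X$ and $\mathcal X'$ each be a union of $N-1$ independent blocks, with $i-1$ blocks in common and the others independent.

For $\mathcal F\in\{\mathcal V,\mathcal V^+,\mathcal D\}$, let $\mathcal F_x(\mathcal X)$ be the value of $\mathcal F$ on the configuration $n(\mathcal X-x)$, with all neighbour distances truncated at $nr$. This is $O(\ell)$ and depends only on $\mathcal X\cap B(x,2r)$.

Fix $z=(x,y)$. Call a block *irregular* if it has at least two points in $B(x,2r)$ or at least two in $B(y,2r)$. This has probability at most $\{\epsilon(x)+\epsilon(y)\}/N$, where

$$\epsilon(x)=N\sum_{s\ne t\le b}P\{U_s,U_t\in B(x,2r)\}.$$

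By (A-1), $\int\epsilon=\tilde O(T^{-1/2-\eta})$.

Discard the irregular blocks. After rescaling by $n$, each remaining block contributes at most one item: a point in the first window, a point in the second, or, if it is a common block, one point in each. Let $\hat\nu_{z,i}$ be the total intensity of the items of the last kind. Because the $U_t$ are uniform, $\hat\nu_{z,i}\in\mathcal N$. Moreover,

$$\hat\nu_{z,i}\le\frac{i-1}{N-1}\sum_{|j|<b}\Big(1-\frac{|j|}b\Big)\nu^j_{z,n},\tag{A-6}$$

and on $[-2nr,2nr]^2$ the two sides differ in mass by at most $b^2\{\epsilon(x)+\epsilon(y)\}$. Here magnifications are taken on the torus. For $z$ in the open unit square, this does not affect their vague limits.

A random point that is present with probability $p$ is within total variation distance $p^2$ of the Poisson process with the same intensity. The blocks are independent, so the process of all items is within $CN(br)^2=\tilde O(1/T)$ of a Poisson process. The total intensity in each window falls short of Lebesgue measure by a mass of at most $b\{\epsilon(x)+\epsilon(y)\}$.

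It follows that the contents of the two windows are within total variation distance $\tilde O(\epsilon(x)+\epsilon(y)+1/T)$ of those of the pair $(\Pi,\Pi')$ built from $\hat\nu_{z,i}$. By Lemma 1(a), the truncation can be removed from the Poisson functionals at a cost of $O(1/T)$. Thus

$$E[\mathcal F_x(\mathcal X)\mathcal F_y(\mathcal X')]=\{E\mathcal F(\Pi)\}^2+\Lambda_{\mathcal F}(\hat\nu_{z,i})+\tilde O\big(\epsilon(x)+\epsilon(y)+1/T\big).\tag{A-7}$$

Let $\|\nu\|=\int e^{-c(|u|+|v|)}\nu(du,dv)$, with $c$ as in Lemma 1(c). The quantity $\int\|\nu^j_{z,n}\|\,\mu_h(dz)$ is symmetric in $h$ and $j$. Cover the torus by squares of side $1/n$ and apply the first bound in (A3), which holds trivially at lag zero, to the larger of the two lags. This gives

$$\int\|\nu^j_{z,n}\|\,\mu_h(dz)\le C\big(\rho^{\max(|h|,|j|)}+n^{-\eta}\big).\tag{A-8}$$

Each term of (A-6) converges by hypothesis, since $n/T\to1$. The tail over $j$ is controlled by (A-8) and $bn^{-\eta}\to0$, and the tail of the limit is controlled by Fatou's lemma. Hence, for every fixed $h$ and $s\in(0,1]$,

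$$\hat\nu_{z,\lceil sN\rceil}\to s\nu_z\quad\text{vaguely, in }\mu_h\text{-probability}.\tag{A-9}$$

Since $\mathcal N$ is vaguely closed, $\nu_z\in\mathcal N$ almost everywhere.

**Step 6: The limit of $\Psi(U'')$.** Let $D_{\mathbf B}\Psi$ denote the effect of inserting a whole block $\mathbf B$. Revealing the blocks one at a time and summing the variances of the martingale differences gives

$$\operatorname{var}\Psi(U'')=\sum_{i=1}^N\Big\{E[D_{\mathbf B}\Psi(\mathcal X)D_{\mathbf B}\Psi(\mathcal X')]-E[D_{\mathbf B}\Psi(\mathcal X)D_{\mathbf B'}\Psi(\mathcal X')]\Big\}.$$

Here $\mathcal X,\mathcal X'$ are as in Step 5, and $\mathbf B,\mathbf B'$ are two further independent blocks.

By (A-2), $D_{\mathbf B}\Psi=\sum_{x\in\mathbf B}D_x\Psi$ unless two points of $\mathbf B$ are within $2r$ of each other. This has probability $\tilde O(T^{-1/2-\eta})$. Also,

$$D_x\Psi(\mathcal X)=(T/n)\,w(x)\,\mathcal D_x(\mathcal X)+O(\ell\,\mathrm{osc}_r(x)).$$

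Lemma 2 gives $E\mathcal D(\Pi)=0$. By (A-7), the $i$-th term of the variance is therefore $b(T/n)^2$ times

$$\sum_{|h|<b}\Big(1-\frac{|h|}b\Big)\int w(x)w(y)\Lambda_{\mathcal D}(\hat\nu_{z,i})\,\mu_h(dz)-b\iint w(x)w(y)\Lambda_{\mathcal D}(\hat\nu_{z,i})\,dx\,dy+o(1),$$

uniformly in $i$.

Since $\iint\|\nu^j_{z,n}\|\,dx\,dy\le C/n$, Lemma 1(c) shows that the double integral term is $O(b^2/n)$. By Lemma 1(c), (A-6) and (A-8), the $h$-th term of the sum is at most $C(1+|h|)\rho^{|h|}+Cbn^{-\eta}$ in absolute value, and $b^2n^{-\eta}\to0$. We may thus pass to the limit term by term, using (A-9) and Lemma 1(b):

$$\frac1T\operatorname{var}\Psi(U'')\to\Sigma_{\mathcal D}:=\sum_hE\Big[A_0A_h\int_0^1\Lambda_{\mathcal D}(s\nu_{Z_h})\,ds\Big].$$

The same bound shows that this series converges absolutely.

If $\Sigma_{\mathcal D}>0$, apply Lemma 4, calling two blocks related when they contain points within $2r$ of each other. By (A-2), its hypotheses hold with $K=Cb\ell$. Given $\mathbf B_1$, the number of related blocks is binomial with mean at most $4b^2r(N+3)=\tilde O(1)$. The bound in Lemma 4 is then $\tilde O(T^{-1/2})$. If $\Sigma_{\mathcal D}=0$, use Chebyshev's inequality instead. In either case, (A-5) gives

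$$T^{-1/2}\{\Psi(U)-T\theta_0\}\Rightarrow N(0,\Sigma_{\mathcal D}).\tag{A-10}$$

**Step 7: The error term.** Put $c_t=\tau(U_t)V_t$. We claim that, for fixed $h\ge0$,

$$\frac1T\sum_{t\le T-h}c_tc_{t+h}\ \xrightarrow{\ p\ }\ E\big[\tau(U_0)\tau(U_h)\{1+\Lambda_{\mathcal V}(\nu_{Z_h})\}\big].\tag{A-11}$$

Delete the points with indices in $\mathcal G$, and keep only the terms in which $t$ and $t+h$ belong to the same block. This affects $O(mT/b)$ terms, each of size $O(\ell^2)$, so it changes the average by $o(1)$. By Step 1, we may then use $U''$.

Replacing one block changes the sum by $\tilde O(1)$. By the Efron–Stein inequality, the average has variance $\tilde O(1/T)$.

For the mean, consider a term in a given block. Except with probability $\tilde O(T^{-1/2-\eta})$, no two points of that block are within $r$ of each other. The two weights are then $(T/n)\mathcal V_x(\mathcal X)$ and $(T/n)\mathcal V_y(\mathcal X)$. Here $(x,y)$ has law $\mu_h$ and is independent of the union $\mathcal X$ of the other blocks. Now (A-7) with $i=N$, (A-9), Lemma 1(b) and $E\mathcal V(\Pi)=1$ give (A-11).

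Conditionally on the regressors,

$$\sum_tc_te_t=\sum_sd_s\varepsilon_s,\qquad d_s=\sum_tc_ta_{t-s},\qquad\max_s|d_s|\le C\ell.$$

Furthermore,

$$\frac1T\sum_sd_s^2=\sum_h\gamma_h\,\frac1T\sum_tc_tc_{t+|h|},$$

and the $h$-th term is bounded by $|\gamma_h|T^{-1}\sum_tc_t^2$. Since $\sum_h|\gamma_h|<\infty$, (A-11) shows that this converges in probability to

$$\Sigma_\infty+\sum_hE[W_0W_h\Lambda_{\mathcal V}(\nu_{Z_h})].$$

By Lindeberg's theorem, the conditional characteristic function of $T^{-1/2}\sum_tc_te_t$ converges in probability to that of the centred normal law with this variance. As $\Psi(U)$ is a function of the regressors, the two terms in (A-3) are asymptotically independent. With (A-10), this proves the result for $\hat\theta$. The same argument with $\mathcal V^+$, together with (A-4), proves it for $\tilde\theta$. ■

**Proof of Theorem 2:** By Lemma 3, Theorem 1 applies along the full sequence of sample sizes. The limit $\nu_{Z_h}$ is $\nu^{s_h}_{p_h,q_h}$ when $p_h>0$, and zero otherwise. Substituting the values in Lemma 2 gives (2.3) and (2.4). ■

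**Proof of Corollary 1:** The transfer operator of $S$ preserves the compact convex set of densities whose logarithms are $K$-Lipschitz, when $K$ is large. The invariant density, which is unique for such maps, is therefore positive and Lipschitz.

The sequence $U_t$ is an orbit of $\bar S=F\circ S\circ F^{-1}$, which preserves Lebesgue measure. Its inverse branches $\psi_j$ have Lipschitz derivatives, with $\sum_j|\psi'_j|=1$ and $c\le|\psi'_j|\le\varrho$ for some $c>0$ and $\varrho<1$. By the chain rule, every inverse branch $\psi$ of $\bar S^h$ satisfies

$$\sup|\psi'|\le\varrho^h,\qquad\sup|\psi'|\le C\,|\psi([0,1])|.$$

*Assumption (A3).* Let $h\geq1$; negative lags follow by symmetry. Summing over the branches whose ranges meet $I$ gives $\mu_h(I\times J)\le C\delta(\delta+2\varrho^h)$. The function $y-\psi(y)$ has derivative at least $1-\varrho$, so

$$P(|U_h-U_0|\le\delta)\le\sum_\psi\sup|\psi'|\,\frac{2\delta}{1-\varrho}\le C\delta.$$

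*Assumption (A2).* In reversed time, $U_t$ is the Markov chain that moves from $u$ to $\psi_j(u)$ with probability $|\psi'_j(u)|$. Choose $j$ by locating a uniform variable $\xi_t$ among consecutive intervals of these lengths. Two copies at $u$ and $v$, driven by the same $\xi_t$, choose different branches with probability at most $C|u-v|$.

We use the standard truncated distance $d_K=\min(1,K|u-v|)$, with $K$ so large that $\varrho+C/K<1$. One step never increases $d_K$ in expectation, and it multiplies the expectation by at most $\varrho+C/K$ when $d_K<1$. Choose $s$ with $K\varrho^s\le1/2$. With probability at least $c^s$, both copies use the first branch $s$ times in a row, after which $d_K\le1/2$. So every $s$ steps contract the expectation of $d_K$ by a fixed factor. Starting one copy from the point $0$ at time $m$ gives (A2).

*Assumption A\* and the variances.* The measure $\mu_h$ is carried by the graph of $\bar S^h$. Almost no point is eventually periodic, so only the lag $j=h$ contributes to $p_h$, and only $j=-h$ contributes to $q_h$. Thus $p_h=1$, and $q_h$ is the backward transition probability $1/|(\bar S^h)'(U_0)|$, which is the stated expression. The lags $h$ and $-h$ contribute equally, and $M_k(1,q)=kq$. Section 3 contains an example in which both amounts are negative. ■

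**Proof of Theorem 3:** Define $\phi$ on binary expansions as follows. It flips the first digit. For each $j\ge1$, it reverses the order of the digits in positions $2\cdot4^j+1,\dots,4^{j+1}$. It leaves all other digits unchanged. Off a null set, $\phi$ is a measure-preserving involution with $|\phi(x)-x|\ge1/4$.

Let $\xi_t$ be i.i.d. uniform, and let $\iota_t$ be independent fair coin tosses. Set

$$X_t=\begin{cases}\xi_t,&\iota_t=1,\\ \phi(\xi_{t-1}),&\iota_t=0.\end{cases}$$

This process is stationary and one-dependent, has uniform marginals, and satisfies (A2). Let $\Gamma$ be the law of $(\xi_0,\phi(\xi_0))$, which is symmetric. Then

$$\mu_{\pm1}=\tfrac14\Gamma+\tfrac34\mathrm{Leb},\qquad\mu_h=\mathrm{Leb}\quad(|h|\ge2),$$

so (A3) holds.

The magnifications of $\mathrm{Leb}$ vanish in the limit. Those of $\mu_0$ converge to $\nu^+_{1,1}$, as defined before Lemma 2, at points of the diagonal, and to zero elsewhere. Those of $\Gamma$ tend to zero at points of the diagonal. They also tend to zero in Lebesgue measure, because their average mass on a compact set is $O(1/T)$. It remains to magnify $\Gamma$ at its own points. Write $n=4^j$.

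First let $T=2^{3n}$. The first $3n$ digits of $x$ and of $\phi(x)$ together determine the first $4n$ digits of $x$. Every dyadic square of side $1/T$ therefore has $\Gamma$-measure at most $2^{-4n}=o(1/T)$. The magnifications vanish, and Theorem 1 and Lemma 2 give (2.5).

Next let $T=2^{3n/2}$. On each dyadic interval of length $2^{-n}$, the map $\phi$ is a translation up to an error of at most $2^{-2n}$. Since $T2^{-n}\to\infty$ and $T2^{-2n}\to0$, the magnifications of $\Gamma$ converge in $\Gamma$-probability to $\nu^+_{1,1}$. Adding the lags $1$ and $-1$ gives

$$\nu_z=\tfrac12\nu^+_{1,1}=\nu^+_{1/2,1/2}\qquad\text{for $\Gamma$-almost every }z.$$

Each of $\mu_1$ and $\mu_{-1}$ gives weight $1/4$ to $\Gamma$. Theorem 1 and Lemma 2 now give the stated excesses, and $M_k(\frac12,\frac12)$ and $Q_k(\frac12,\frac12)$ are positive. ■

## Appendix B: Auxiliary Results

**Lemma 1** *Let $\mathcal F\in\{\mathcal V,\mathcal V^+,\mathcal D\}$, let $\Pi$ be a unit-rate Poisson process, and put $\varphi_j(u)=E[D_{u_1}\cdots D_{u_j}\mathcal F(\Pi)]$.*

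*(a) Let $H$ be the least number such that each of $[-H,0)$ and $(0,H]$ contains at least $2k$ points. Then $H$ has an exponential tail, $|\mathcal F|\le CH$, and $\mathcal F$ is determined by the points in $[-H,H]$. Truncating distances at any level above $H$ does not change $\mathcal F$.*

*(b) The function $\Lambda_{\mathcal F}$ is bounded and vaguely continuous on $\mathcal N$, and*

$$\Lambda_{\mathcal F}(\nu)=\sum_{j\ge1}\frac1{j!}\int\varphi_j(u)\varphi_j(v)\prod_{i=1}^j\nu(du_i,dv_i).\tag{B-1}$$

*(c) $|\Lambda_{\mathcal F}(\nu)|\le C\int e^{-c(|u|+|v|)}\,\nu(du,dv)$.*

**Proof.** Inserting a point at zero affects only the $k$ closest points on each side. Their $k$ nearest neighbours lie among zero and the $2k$ closest points on each side, at distance at most $H$. This gives (a). Adding points cannot increase $H$, so $|D_u\mathcal F|\le CH\,\mathbb I(H\ge|u|)$. Hence $\|D_u\mathcal F\|_2\le Ce^{-c|u|}$.

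Last and Penrose (2011, Theorem 1.1) prove that, for square-integrable functions of a Poisson process with $\sigma$-finite intensity $\lambda$,

$$\operatorname{cov}(\mathcal F_1,\mathcal F_2)=\sum_{j\ge1}\frac1{j!}\int E[D^j\mathcal F_1]\,E[D^j\mathcal F_2]\,d\lambda^j.$$

Apply this to the union of the three independent processes that define $(\Pi,\Pi')$. Only the shared process affects both functionals, which gives (B-1).

By the Cauchy–Schwarz inequality and the bound on the marginals of $\nu$, the $j$-th term of (B-1) is at most $\|\varphi_j\|_2^2/j!$ in absolute value. These bounds sum to $\operatorname{var}\mathcal F$. The same inequality allows us to approximate $\varphi_j$ in $L^2$, uniformly in $\nu$, by continuous functions with compact support. This proves (b).

For (c), apply the Cauchy–Schwarz inequality to all coordinates but the first, and then to the sum over $j$. The covariance identity for $D_u\mathcal F$ gives

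$$|\Lambda_{\mathcal F}(\nu)|\le\int\|D_u\mathcal F\|_2\,\|D_v\mathcal F\|_2\,\nu(du,dv).\qquad■$$

For $p,q\in(0,1]$, let $\nu^\pm_{p,q}$ be the image of Lebesgue measure under $t\mapsto(t/p,\pm t/q)$.

**Lemma 2** *We have $E\mathcal D(\Pi)=0$, and*

$$\Lambda_{\mathcal V}(\nu^\pm_{p,q})=\Lambda_{\mathcal V^+}(\nu^+_{p,q})=\frac{M_k(p,q)}{k^2},\qquad\Lambda_{\mathcal V^+}(\nu^-_{p,q})=0,$$

$$\int_0^1\Lambda_{\mathcal D}(s\nu^\pm_{p,q})\,ds=Q_k(p,q)>0.$$

**Proof.** Let $G(v)=P\{\mathrm{Poisson}(v)<k\}$. The $j$-th forward difference of $\mathbb I(\,\cdot<k)$ has expectation $G^{(j)}(v)$ under the Poisson law with mean $v$.

*A generating function.* For a function $\Phi$ analytic on the polydisc $|\zeta|,|\zeta'|\le1/10$, let $[\![\Phi]\!]$ be the sum of its Taylor coefficients of degree less than $k$ in each variable. Put

$$\lambda=1-\zeta,\qquad\lambda'=1-\zeta',\qquad\alpha=\lambda/p,\qquad\beta=\lambda'/q,\qquad\omega=\lambda\lambda'.$$

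Then

$$G^{(i)}(v/p)\,G^{(i)}(v'/q)=[\![\omega^ie^{-\alpha v-\beta v'}]\!].\tag{B-2}$$

On the polydisc, $\operatorname{Re}(\alpha+\beta)\ge1.8>1.21\ge|\omega|$. Writing $[\![\cdot]\!]$ as a Cauchy integral, we may therefore interchange it with all the sums and integrals below.

For $a,a'\in\{1,2\}$, let $E_{aa'}=(a\alpha+a'\beta-\omega)^{-1}$. Since

$$E_{11}=pq\sum_{n\ge0}(1-q\lambda)^n(1-p\lambda')^n,$$

we have $[\![E_{11}]\!]=M_k(p,q)$. In the same way, $[\![E_{aa'}]\!]=M_k(p/a,q/a')$.

*The functionals $\mathcal V$ and $\mathcal V^+$.* From $k\mathcal V=\int_0^\infty\mathbb I\{\Pi[-v/2,v/2]<k\}\,dv$, we obtain

$$k\varphi_j(u)=-G^{(j-1)}(2\max_i|u_i|).$$

By (B-1) and (B-2),

$$k^2\Lambda_{\mathcal V}(\nu^\pm_{p,q})=\sum_{i\ge0}\int_0^\infty\frac{v^i}{i!}\,G^{(i)}(v/p)\,G^{(i)}(v/q)\,dv=[\![E_{11}]\!].$$

For $\mathcal V^+$, $k\varphi_j(u)=-G^{(j-1)}(\max_iu_i)$ if all the $u_i$ are positive, and it is zero otherwise. This gives the same value for the sign $+$, and zero for the sign $-$.

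*The functional $\mathcal D$.* Write

$$2R(u,\Pi)=\int_0^\infty\mathbb I\{\text{fewer than $k$ other points lie within $v/2$ of $u$}\}\,dv.$$

Put $u_0=0$. Let $v_0$ be the diameter of $\{u_0,\dots,u_j\}$, and let $d_l=2\max_{l'}|u_l-u_{l'}|$. We treat separately the weights of the points of $\Pi$, using Mecke's formula, and the weights of the inserted points. This gives

$$k\varphi_j(u)=\int_{v_0}^\infty(v-v_0)\,G^{(j+1)}(v)\,dv+\sum_{l=0}^j\int_{d_l}^\infty G^{(j)}(v)\,dv.$$

For $j=0$ the right-hand side is zero, so $E\mathcal D(\Pi)=0$. For $j\ge1$ it equals

$$G^{(j-1)}(v_0)-\sum_{l=0}^jG^{(j-1)}(d_l),$$

which is invariant under reflection of $u$.

Under Lebesgue measure on $\mathbb R^j$, the diameter has density $(j+1)jv^{j-1}$. Given the diameter $v$, the two extreme points have $d_l=2v$. The other $i=j-1$ points have $d_l=(1+\Theta_l)v$, with the $\Theta_l$ i.i.d. uniform on $[0,1]$. Integrating (B-1) over $s$ replaces $1/j!$ by $1/(j+1)!$. By (B-2),

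$$k^2\int_0^1\Lambda_{\mathcal D}(s\nu^\pm_{p,q})\,ds=\Big[\!\!\Big[\int_0^\infty\sum_{i\ge0}\frac{(\omega v)^i}{i!}\,E[b_i(\alpha v)\,b_i(\beta v)]\,dv\Big]\!\!\Big],$$

where

$$b_i(x)=e^{-x}-2e^{-2x}-\sum_{l=1}^ie^{-(1+\Theta_l)x}.$$

The formulas for the first two moments of a compound Poisson sum, which extend analytically to complex $\omega$, evaluate the sum over $i$ as

$$e^{\omega v}\Big\{B_\alpha B_\beta+\frac\omega{\alpha+\beta}\big(e^{-(\alpha+\beta)v}-e^{-2(\alpha+\beta)v}\big)\Big\},$$

where

$$B_\alpha=\Big(1-\frac\omega\alpha\Big)e^{-\alpha v}-\Big(2-\frac\omega\alpha\Big)e^{-2\alpha v}.$$

Now integrate over $v$, and use the identities

$$\Big(a-\frac\omega\alpha\Big)\Big(a'-\frac\omega\beta\Big)E_{aa'}=aa'E_{aa'}-\frac\omega{\alpha\beta},\qquad\frac\omega{\alpha+\beta}E_{aa}=aE_{aa}-\frac1{\alpha+\beta}.$$

The terms that do not involve any $E_{aa'}$ cancel. What remains is

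$$(E_{11}-2E_{12}-2E_{21}+4E_{22})+(E_{11}-2E_{22})=2(E_{11}-E_{12}-E_{21}+E_{22}).$$

Applying $[\![\cdot]\!]$ gives $k^2Q_k(p,q)$.

*Positivity.* We have

$$E_{11}-E_{12}-E_{21}+E_{22}=\int_0^\infty e^{-(\alpha+\beta-\omega)v}(1-e^{-\alpha v})(1-e^{-\beta v})\,dv.$$

The first factor in the integrand is the joint generating function of Poisson variables $N_1,N_2$, with means $v/p$ and $v/q$, that share a Poisson component of mean $v$. Let $N_1',N_2'$ be further independent Poisson variables with the same means. Then $[\![\cdot]\!]$ maps the integrand to

$$P(N_1<k\le N_1+N_1',\ N_2<k\le N_2+N_2')>0.\qquad■$$

**Lemma 3** *Under (A3) and Assumption A\*, for $\mu$-almost every $z=(x,y)$ and every $j$, the measure $\nu^j_{z,T}$ has a vague limit as $T\to\infty$. Write $p=\pi(F^{-1}x,F^{-1}y)$ and $q=\pi(F^{-1}y,F^{-1}x)$. Either $p=q=0$ and all the limits vanish, or the limits sum to $\nu^\pm_{p,q}$, where the sign is that of the slope of a curve through $z$.*

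**Proof.** Let $\mathcal C$ be the union of all the curves in Assumption A\* and of their reflections in the diagonal. The marginals of $\mu$ are multiples of Lebesgue measure, so $\mu(B(z,\delta))\le C\delta$ for discs $B(z,\delta)$. By Sard's theorem, the points at which a curve has a horizontal, vertical or zero tangent vector form a $\mu$-null set. Up to a $\mu$-null set, $\mathcal C$ is thus a countable union of graphs of $C^1$ diffeomorphisms between intervals.

By the density theorem for Radon measures (Mattila, 1995, Corollary 2.14), every Borel set $K$ satisfies

$$\mu(B(z,\delta)\setminus K)=o\big(\mu(B(z,\delta))\big)=o(\delta)\qquad\text{for $\mu$-almost every }z\in K.\tag{B-3}$$

First take $K$ to be the complement of $\mathcal C$, on which $\mu$ is absolutely continuous. Then (B-3) and Lebesgue's differentiation theorem give $\mu(B(z,\delta))=o(\delta)$ at $\mu$-almost every $z\in K$. All the limits vanish there. The conditional laws have no atoms off $\mathcal C$, so $p=q=0$.

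Next take $K$ to be the graph of one of the diffeomorphisms $\phi$. The restriction of $\mu_j$ to $K$ has first marginal density

$$\alpha_j(x)=P(U_j=\phi(x)\,|\,U_0=x).$$

Computing the second marginal density in two ways gives, for almost every $x$,

$$P(U_{-j}=x\,|\,U_0=\phi(x))=\alpha_j(x)/|\phi'(x)|.$$

Suppose that (B-3) holds at $z=(x,\phi(x))$ and that $x$ is a Lebesgue point of every $\alpha_j$. Then $\nu^j_{z,T}$ converges to the image of $\alpha_j(x)\,du$ under $u\mapsto(u,\phi'(x)u)$. Summing over $j$, and using $p=\sum_j\alpha_j(x)$ and $q=p/|\phi'(x)|$, gives the claim. ■

The last two lemmas are special cases of published results.

**Lemma 4** (Chatterjee, 2008, Theorem 2.5) *Let $\mathbf B_1,\mathbf B_2,\dots$ be i.i.d. elements of a space with a measurable symmetric relation, and let $\Phi(\mathbf B_1,\dots,\mathbf B_N)$ have variance $v>0$. Suppose that replacing one argument changes $\Phi$ by at most $K$. Suppose also that the mixed second difference of $\Phi$ in arguments $i$ and $j$ vanishes whenever neither value of argument $i$ is related to either value of argument $j$. Let $\delta$ be one plus the number of $j\in\{2,\dots,N+4\}$ for which $\mathbf B_j$ is related to $\mathbf B_1$. Then the Wasserstein distance between standardized $\Phi$ and $N(0,1)$ is at most*

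$$\frac{CN^{1/2}K^2(E\delta^4)^{1/4}}{v}+\frac{NK^3}{2v^{3/2}}.$$

**Lemma 5** (Arratia, Goldstein, and Gordon, 1989, Theorem 1) *Let $I_t$ be finitely many indicator variables, each independent of $\{I_s:|s-t|>2m\}$. The total variation distance between $\sum_tI_t$ and the Poisson law with the same mean is at most*

$$\sum_{|s-t|\le2m}E[I_s]E[I_t]+\sum_{0<|s-t|\le2m}E[I_sI_t].$$
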